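# Equilibrium or Fluctuation? Stochastic Stability in Mostly Imitating Populations with Gaussian Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of *imitators*, *conformists* and *nonconformists* may settle at an equilibrium or fluctuate forever. Earlier work points to the robustness of the extreme equilibria, where all imitators agree. We ask how often rare mistakes select these equilibria when the payoffs are random. First, for any number of types and under a separation assumption, we list all minimal invariant sets. Second, under the same assumption, we compute their stochastic potentials, up to an explicit error, by counting top earners. Finally, we consider $k$ best-responders with independent standard normal payoffs in a population of size $n\ge k\log^2k$. Suppose that the imitators are spread evenly over the payoff matrices of a fraction $\alpha$ of the best-responders. As $k\to\infty$, an equilibrium exists with probability tending to $3/4$, but the probability that one is stochastically stable tends to $1-(1+\alpha)^{-2}$. Otherwise, perpetual fluctuation is selected, and the share of cooperators follows, after an explicit change of variable, the arcsine law.

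## 1. Introduction

Individuals facing a binary choice decide in different ways. Imitators copy whoever earns the most. Conformists take an action once it is common enough, and nonconformists take it while it is rare. A population containing all three can have several long-run outcomes: at some everyone is satisfied, and at others some agents keep switching. Occasional mistakes select among these outcomes, and examples show that either kind can be selected. What happens in a typical population? How likely is an equilibrium to be selected? If none is, how many individuals end up cooperating?

Le, Rajaee and Ramazi [9] introduced the model with all three kinds of agents. They characterized its equilibria and found necessary conditions on its minimal invariant sets. They argued, without a probability model, that only the *extreme* equilibria, where all imitators play the same strategy, are likely to be stable. Fluctuations of imitators alone were studied in [5], and those of best-responders alone in [13]. More recently, Aghaeeyan and Ramazi [1] showed that fluctuations in the share of cooperators vanish when the population grows with a fixed list of types and no mistakes. The upper envelopes of the utility functions, which we also use, appear in their analysis. Drawing payoffs at random is a standard way to study typical games [11], but we are not aware of its use for this model.

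Selection by rare mistakes is described by *stochastic stability* [7, 18, 4]. It is known that under imitation a few mistakes can move a large population [15], and mixtures of imitators and optimizers have been studied in Cournot markets [16]. For the present model, the closest result is in [9] and concerns two payoff matrices. It states that if the extreme state associated with each mixed equilibrium is an equilibrium, then the stochastically stable equilibria, if there are any, include an extreme one.

We allow any number of payoff matrices. Under a separation assumption, we find all minimal invariant sets (Proposition 4.3) and show that their stochastic potentials are signed counts of top earners, up to an explicit error (Theorem 5.4). We then take Gaussian payoffs, with $k$ best-responders among $n\ge k\log^2k$ agents. The separation assumption holds with high probability, and the signed count converges after scaling to Brownian motion. Under a condition on how payoff matrices are assigned to imitators, this gives the limiting probability that an equilibrium is selected, and the limiting law of the selected share of cooperators otherwise (Theorem 6.6).

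Imitators never use their own payoff matrices to evaluate a strategy. Our results show that these matrices nevertheless govern the robustness of the extreme equilibria: in the Gaussian model, the limiting probability of selecting an equilibrium can be anywhere between $0$ and $3/4$.

## 2. Model

We use the model of [9]. Each of $n$ agents plays cooperation ($C$) or defection ($D$). A *state* is a strategy profile, and its *level* is its number of cooperators. Agents $1,\dots,k$ are *best-responders*. At level $N$, best-responder $i$ earns
$$C_i(N)=NR_i+(n-N)S_i\qquad\text{or}\qquad D_i(N)=NT_i+(n-N)P_i$$
according to whether she cooperates or defects, where $R_i+P_i\ne T_i+S_i$. She *prefers* the strategy with the larger utility. Her *temper* $\tau_i$ is the real zero of $C_i-D_i$. She is a conformist if $C_i-D_i$ is increasing and a nonconformist otherwise.

The other $m=n-k$ agents are *imitators*. As in [9], each has the payoff matrix of a best-responder, and we call her a *twin* of that best-responder. If several best-responders share the matrix, we pick one of them. Best-responder $i$ has $m_i\ge0$ twins.

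At each time one agent becomes active, drawn independently from a fixed positive distribution. An active best-responder chooses her preferred strategy, and an active imitator chooses the strategy of the current highest earner. In case of a tie the agent keeps her strategy.

A nonempty set of states is *invariant* if these dynamics cannot leave it. A minimal invariant set is either a single state, called an *equilibrium*, or a larger set, called a *fluctuation set* [5].

In the *perturbed dynamics*, the active agent makes a *mistake* with probability $\varepsilon$, playing the opposite of her choice. A state is *stochastically stable* if its stationary probability has a positive limit as $\varepsilon\to0$. This limit is always taken for a fixed population.

The model is symmetric under exchanging $C$ with $D$ and $N$ with $n-N$. We prove only one of each pair of symmetric statements.

## 3. Numerical example

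**Example 3.1.** Let $n=1001$, $z=N/n$ and $f_c(z)=2cz-c^2$. Consider seven best-responders with the following utilities.

| Best-responders | $C_i/n$ | $D_i/n$ |
|---|---|---|
| three, with $c=0.1,\ 0.6,\ 0.7$ | $-2$ | $f_c(z)$ |
| three, with $c=0.3,\ 0.4,\ 0.9$ | $f_c(z)$ | $-3$ |
| the seventh | $-4-z$ | $-13/3$ |

Let all $994$ imitators be twins of the seventh. The results below show that there are three minimal invariant sets: equilibria at levels $4$ and $997$, and a fluctuation between levels $500$ and $501$. Only the fluctuation is stochastically stable.

Now give two of the imitators the payoff matrix with $c=0.1$. The three sets are unchanged, but the equilibrium at level $4$ becomes the only stochastically stable state.

## 4. Positively invariant sets

### 4.1. Zones and leaders

Put $\bar C=\max_iC_i$ and $\bar D=\max_iD_i$. Call $N$ a *$C$-level* if $\bar C(N)>\bar D(N)$, and a *$D$-level* if the reverse inequality holds. A *zone* is a maximal interval of levels of the same kind. A *turning pair* $(N,N+1)$ is a $C$-level followed by a $D$-level.

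The set $\{N: D_i(N)>\bar C(N)\}$ is an interval of levels, because $\bar C$ is convex. If it is nonempty, we call it a *$D$-reign* and call best-responder $i$ a *$D$-leader*. We define $C$-reigns and $C$-leaders symmetrically. Each reign lies in one zone of its own kind. Define
$$K=k+\sum_{i\text{ is a leader}}m_i,$$
and let $F(N)$ be the number of best-responders who prefer $C$ at level $N$.

**Assumption 4.1 (Separation).**

- **(A1)** $C_i(N)\ne D_j(N)$ for all $i,j$ and all levels $N$.
- **(A2)** Every reign $\{N_1,\dots,N_2\}$ has $N_2-N_1\ge3K$. Moreover, $N_1=0$ or $N_1>3K$, and $N_2=n$ or $N_2<n-3K$.
- **(A3)** No temper lies between the two levels of a turning pair.
- **(A4)** There are levels $e^-=F(e^-)$ and $e^+=m+F(e^+)$ such that, for $e\in\{e^-,e^+\}$ and $\rho=1,\dots,k$, fewer than $\rho$ best-responders have tempers in $(e-\rho,e+\rho)$.
- **(A5)** At each level $N$ of a $D$-zone, $\bar C(N)$ is attained by a best-responder who prefers $C$ throughout that zone. The symmetric statement holds for $C$-zones.

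This assumption is in force in Sections 4 and 5. Every level lies in a reign, so every zone has more than $3K$ levels.

### 4.2. Forms of the minimal invariant sets

For a turning pair $(N,N+1)$, let $\mathcal O_N$ be the set of states of level $N$ or $N+1$ in which all best-responders play their preferred strategies. Let $x^-$ be the state in which all imitators defect and the best-responders play what they prefer at $e^-$. Define $x^+$ symmetrically. The levels of $x^\pm$ are $e^\pm$.

**Lemma 4.2.** *At any state whose level is a $C$-level, either some defecting best-responder prefers $C$, or an active imitator chooses $C$.*

*Proof.* A best-responder attaining $\bar C(N)$ prefers $C$. If she cooperates, she earns more than every defector. ∎

**Proposition 4.3.** *Under Assumption 4.1, the minimal invariant sets are:*

1. *the fluctuation set $\mathcal O_N$, for each turning pair $(N,N+1)$;*
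2. *the equilibrium $x^-$, if $0$ is a $D$-level;*
3. *the equilibrium $x^+$, if $n$ is a $C$-level.*

*From any state in a $C$-zone (resp. $D$-zone), the set at the upper (resp. lower) end of that zone can be reached without mistakes.*

*Proof.* By (A3), no best-responder switches in $\mathcal O_N$. By Lemma 4.2, the imitators there choose $C$ at level $N$ and $D$ at level $N+1$. Hence $\mathcal O_N$ is invariant. Since $3K\le N<n-3K$, both strategies are played by imitators. Alternately adding and removing a cooperating imitator connects any two states of $\mathcal O_N$, so it is minimal.

If $0$ is a $D$-level, then so is $e^-\le k$, and Lemma 4.2 shows that $x^-$ is an equilibrium.

It remains to prove the last statement, which excludes other minimal invariant sets. In a $D$-zone, Lemma 4.2 lets us lower the level as long as some imitator cooperates. One of two cases results.

*Case 1: the zone is not the first.* Its levels exceed $k$, so some imitator always cooperates, and we reach the turning pair $(N,N+1)$ at its lower end. At level $N$, activate a defecting best-responder who prefers $C$ if there is one, and a defecting imitator otherwise. Proceed symmetrically at level $N+1$. The level alternates between $N$ and $N+1$. Each round trip corrects at least one best-responder, until the state is in $\mathcal O_N$.

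*Case 2: the zone is the first.* We reach a state in which all imitators defect. Suppose that $\rho\ge1$ best-responders differ from $x^-$. The level is within $\rho$ of $e^-$. By (A4), one of these $\rho$ agents has the same preference as at $e^-$, and activating her decreases $\rho$. Repeating this leads to $x^-$. ∎

So every equilibrium is extreme, and in every fluctuation set the imitators are divided.

## 5. Stochastic stability

### 5.1. Preliminaries

Order the minimal invariant sets by level as $\Omega_1,\dots,\Omega_q$. Let $c(\Omega_i,\Omega_j)$ be the least number of mistakes on a path from $\Omega_i$ to $\Omega_j$. The *stochastic potential* $\gamma(\Omega_j)$ is the least total cost of a spanning tree on $\Omega_1,\dots,\Omega_q$ whose edges are directed toward $\Omega_j$.

**Proposition 5.1** (Young [18, Theorem 4]). *The stochastically stable states are exactly the states of the sets $\Omega_j$ that minimize $\gamma$.*

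Between $\Omega_j$ and $\Omega_{j+1}$ lie a $D$-zone and then a $C$-zone. Let $a_j$ and $b_j$ be their respective numbers of leaders.

Call a leader *steady* if her temper is outside $[0,n]$, so that her preference never changes. Let $a_j'$ and $b_j'$ count only the steady leaders, and let $d$ be the number of reigns whose leaders are not steady.

Let $s(x^-)$ be the total number of twins of the leaders whose reigns contain $0$. Define $s(x^+)$ likewise with level $n$, and put $s(\mathcal O_N)=0$.

### 5.2. Transition costs

**Lemma 5.2.** *For $j<q$,*
$$c(\Omega_j,\Omega_{j+1})\le a_j+s(\Omega_j),\qquad c(\Omega_{j+1},\Omega_j)\le b_j+s(\Omega_{j+1}).$$

*Proof.* Let $Z$ be the $D$-zone following $\Omega_j$. We start in $\Omega_j$ and only switch agents to $C$. By (A5), at each level $N\in Z$ some cooperator then earns $\bar C(N)$. Hence, by (A1), the imitators choose $C$ whenever all leaders reigning at $N$, and all their twins, cooperate. We first make all leaders of $Z$ and all their twins cooperate.

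*Case 1: $\Omega_j=\mathcal O_N$.* At level $N+1$ at least $2K$ imitators cooperate. So we may start from a state of $\mathcal O_N$ at this level in which all twins of leaders cooperate. Switching the leaders of $Z$ costs at most $a_j$.

*Case 2: $\Omega_j=\{x^-\}$.* Switch the leaders of $Z$, and the twins of those reigning at $0$, at cost at most $a_j+s(x^-)$. Then activate the remaining twins of the leaders of $Z$. During this stage the level is at most $K$, so by (A2) every reign containing it also contains $0$. These twins therefore switch without mistakes.

In both cases, activating defecting imitators now carries the level into the next $C$-zone at no cost. From there, Proposition 4.3 gives a costless path to $\Omega_{j+1}$. ∎

**Lemma 5.3.** *For $i<j$,*
$$c(\Omega_i,\Omega_j)\ge s(\Omega_i)+\sum_{l=i}^{j-1}a_l',\qquad c(\Omega_j,\Omega_i)\ge s(\Omega_j)+\sum_{l=i}^{j-1}b_l'.$$

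*Proof.* The first bound counts distinct agents, all of them best-responders or twins of leaders, so it is at most $K$. It suffices to show that each of these agents makes a mistake on any path from $\Omega_i$ to $\Omega_j$ that has fewer than $K$ mistakes. Such a path has the following property.

$(*)$ *Every segment along which the level rises by at least $2K$ contains a state where no defector earns more than $\bar C$.*

Indeed, otherwise the imitators choose $D$ throughout the segment, and at least $2K-k\ge K$ of them switch to $C$ by mistake.

Consider a steady $D$-leader counted in the sum, with reign $\{N_1,\dots,N_2\}$. The path starts at a level at most $\max(N_1,k)\le N_2-2K$ and ends above $N_2$. So it has a segment from $N_2-2K$ to $N_2$ that stays in her reign. She defects in $\Omega_i$. If she made no mistake, she would defect throughout, contradicting $(*)$.

Now let $\Omega_i=\{x^-\}$. Apply $(*)$ to the initial segment ending at the first visit to level $3K$. The reigns containing $0$ contain all levels of this segment. Hence all twins counted by $s(x^-)$ cooperate at some state of the segment. Each of them switched to $C$ at a state where she herself earned more than every cooperator, and that switch was a mistake. ∎

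### 5.3. Summary of the results

Let $V(\mathcal O_N)$ be the number of $D$-reigns minus the number of $C$-reigns contained in $\{0,\dots,N\}$. Put $V(x^-)=0$, and let $V(x^+)$ be the same difference over all reigns. Define
$$\Phi=V-s.$$

**Theorem 5.4.** *Under Assumption 4.1, there is a constant $\Gamma$ such that every minimal invariant set $\Omega$ satisfies*
$$\Gamma+\Phi(\Omega)-d\ \le\ \gamma(\Omega)\ \le\ \Gamma+\Phi(\Omega).$$
*Hence every stochastically stable $\Omega$ has $\Phi(\Omega)\le\min\Phi+d$. If all leaders are steady, the stochastically stable sets are exactly the minimizers of $\Phi$.*

*Proof.* By Lemma 5.2, the tree that joins consecutive sets and is directed toward $\Omega_j$ costs at most
$$\sum_{l<j}a_l+\sum_{l\ge j}b_l+\sum_{l\ne j}s(\Omega_l).\tag{5.1}$$
Since $V(\Omega_{l+1})-V(\Omega_l)=a_l-b_l$, this equals $\Gamma+\Phi(\Omega_j)$ with $\Gamma$ independent of $j$.

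In any tree directed toward $\Omega_j$, every other set has an outgoing edge. Also, some edge crosses the gap between $\Omega_l$ and $\Omega_{l+1}$, upward if $l<j$ and downward if $l\ge j$. By Lemma 5.3, the tree costs at least (5.1) with $a_l',b_l'$ in place of $a_l,b_l$. This replacement loses at most $d$. Proposition 5.1 completes the proof. ∎

So the widths of the zones do not enter $\Phi$. The term $s$ is the advantage of an extreme equilibrium. In a fluctuation set, the leaders' twins can change sides for free by trading places with other imitators. At an equilibrium, each twin of a reigning leader has to make a mistake of her own.

In Example 3.1, $f_c(z)=z^2-(z-c)^2$ is largest for the $c$ nearest to $z$. The zones are therefore $D,C,D,C$, with boundaries $z=0.2,0.5,0.8$ and with $1,2,2,1$ leaders. Every reign has at least $200$ levels, $K\le9$, and all tempers are below $-n$ except the seventh, which is $n/3$. Assumption 4.1 holds and $d=0$. The values of $\Phi$ are $(0,-1,0)$ before the two imitators are changed and $(-2,-1,0)$ afterwards.

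## 6. Random populations

### 6.1. Set-up

We let $k\to\infty$, with $n$ and the numbers $m_i$ depending on $k$ but not on the payoffs. We write *w.h.p.* for "with probability tending to one."

**Assumption 6.1.**

1. The $4k$ payoffs $R_i,S_i,T_i,P_i$ are independent standard normal variables.
2. $n\ge k\log^2k$.
3. There are constants $\alpha\in[0,1]$ and $\kappa>0$ with the following property. Call $i$ *heavy* if $m_i\ge(\log k)^{1/4+\kappa}$ and *light* if $m_i\le(\log k)^{1/4-\kappa}$. Then the fractions of heavy and light best-responders tend to $\alpha$ and $1-\alpha$.

Part 3 holds if the imitators are spread as evenly as possible over $\lceil\alpha k\rceil$ matrices, with $\alpha>0$. It holds with $\alpha=0$ if they all share one matrix.

Regard $(S_i,R_i)$ as a *$C$-point* and $(P_i,T_i)$ as a *$D$-point* in the plane, both owned by $i$. For $z\in[0,1]$, put
$$\theta(z)=\arctan\frac z{1-z}\in[0,\pi/2],\qquad\text{so that }1\le\theta'(z)\le2.$$
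Up to a common positive factor, the utilities at level $N$ are the projections of the points onto the direction $\theta(N/n)$.

Let $Q$ be the standard normal tail function, $r=\sqrt{2\log k}$ and $L=\log r$. Define $r_0,r_1,M,\eta$ by
$$kQ(r_0)=L^2,\qquad r_1=r_0+2L/r,\qquad M=ke^{-r_0^2/2},\qquad\eta=r^{-7/2}.$$
Since $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, we have $r_0\sim r$ and $M\sim\sqrt{2\pi}\,rL^2$. A point is *outer* if its norm exceeds $r_0$. The expected number of outer points is $2M$.

For each direction $\theta$ on the whole circle, let $h_C(\theta)$ be the maximum of $r_0$ and the projections of the $C$-points. Define $h_D$ likewise. The *arc* of a $D$-point is the set of directions in which its projection exceeds $h_C$, and symmetrically for a $C$-point. It is an open circular arc, and it is empty unless the point is outer. A *turning direction* is one at which $h_C-h_D$ changes from positive to negative.

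### 6.2. Geometry of the leaders

The reduction below to a locally dependent Poisson model in an annulus follows the method of Bárány and Vu [2] for Gaussian polytopes. See [3] for scaling limits of such polytopes.

**Lemma 6.2.** *W.h.p., the following hold.*

1. *All points have norm at most $r_1$. If one point of an agent is outer, her other point has norm at most $L$.*
2. *$h_C>r_0$ and $h_D>r_0$ in every direction.*
3. *Every nonempty arc has length at least $\eta$, and none has an endpoint within $\eta$ of $0$ or $\pi/2$.*

*Proof.* (1) The expected numbers of violations are at most $2Me^{-2Lr_0/r}=r^{-1+o(1)}$ and $2Me^{-L^2/2}=o(1)$.

(2) Take $\lceil r^3\rceil$ equally spaced directions. Since $kQ(r_0+1/r)\sim L^2/e$, both functions exceed $r_0+1/r$ in all these directions, except with probability $O(r^3e^{-L^2/3})=o(1)$. By (1), both functions are $r_1$-Lipschitz, so they vary by $O(r^{-2})$ between consecutive directions.

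(3) Condition on the $C$-points, whose convex hull $H$ w.h.p. contains the disc of radius $r_0$ and lies in that of radius $r_1$. The region outside $H$ and within distance $r_1\eta$ of it has area $O(r^2\eta)$. The intensity of $D$-points there is at most $M$. So the region contains a $D$-point with probability $O(Mr^2\eta)=o(1)$.

A $D$-point in $H$ has an empty arc. For one at distance more than $r_1\eta$ from $H$, its projection minus $h_C$ is $2r_1$-Lipschitz and has maximum above $r_1\eta$. Its arc therefore has length at least $\eta$. The same argument applies to $C$-points.

Finally, the arc endpoints form a rotation-invariant random set of expected size at most $4M$. One of them lies within $\eta$ of $0$ or $\pi/2$ with probability $O(M\eta)=o(1)$. ∎

On this event, the reigns correspond one-to-one to the arcs meeting $[0,\pi/2]$, because $n\eta\to\infty$. Each maximal interval of $[0,\pi/2]$ on which $h_C-h_D$ is positive, or negative, has length at least $\eta$. Almost surely there are only finitely many zeros. Hence the turning pairs correspond one-to-one to the turning directions in $(0,\pi/2)$.

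Each of the $2k$ points falls in the annulus $\{r_0<|p|\le r_1\}$ with probability at most $M/k$. Replace each of these Bernoulli trials by a Poisson number of points with the same intensity, keeping the owner and the strategy as marks. The two models can be coupled to agree except with probability at most $2k(M/k)^2=o(1)$. We call the new one the *Poisson model*.

Put
$$J=\lfloor r/L\rfloor,\qquad\delta=\frac\pi{2J},\qquad\omega=\arccos(r_0/r_1)=O(\sqrt L/r).$$
Then $\omega\le\delta/4$ for large $k$. *Sector $j$* consists of the angles in $[(j-1)\delta,j\delta)$. The Poisson model has two useful properties.

- The arc of a point lies within $\omega$ of the point's angle. It is determined by the points whose angles are within $2\omega\le\delta/2$ of that angle.
- The number of points in a sector is Poisson with mean $O(M\delta)=O(L^3)$.

**Lemma 6.3.** *A fixed interval of directions of length $\lambda>0$ contains $(1+o_P(1))\frac\lambda{2\pi}\sqrt{\frac\pi2\log k}$ turning directions.*

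*Proof.* The number of edges of the convex hull of $2k$ independent standard Gaussian points in the plane has mean asymptotic to $\sqrt{8\pi\log k}$ [14] and variance $O(\sqrt{\log k})$ [6]. W.h.p., the turning directions are the normals of the edges that run counterclockwise from a $C$-point to a $D$-point.

Given the positions of the points, the $C$-points are a uniformly random half of them. An edge is of the required kind with probability $1/4+O(1/k)$, and two disjoint edges both are with probability $1/16+O(1/k)$. By Chebyshev's inequality, the whole circle has $(1+o_P(1))\sqrt{(\pi/2)\log k}$ turning directions.

In the Poisson model, let $Y_j$ count the turning directions in sector $j$. Each is the upper endpoint of an arc, so $\mathbb EY_j^2=O(L^6)$. The $Y_j$ have a common mean, and those of nonadjacent sectors are independent. Thus any sum of distinct $Y_j$ has variance $O(JL^6)=o(r^2)$. Applied to the whole circle, this gives $4J\,\mathbb EY_1\sim\sqrt{(\pi/2)\log k}$. Applied to the given interval, it gives the lemma. ∎

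**Lemma 6.4.** *Assumption 4.1 holds w.h.p.*

*Proof.* We have $r_0\sin\delta\sim\pi L/2>L$. So, on the event of Lemma 6.2, the following holds.

$(\dagger)$ *The owner of an outer point prefers that point's strategy at every level $N$ for which $\theta(N/n)$ is within $\pi/2-\delta$ of the point's angle.*

Also, $\tau_i/n$ has density $1/(\pi(z^2+(1-z)^2))$ on $\mathbb R$. Hence $\tau_i$ has density at most $1/n$.

*(A1)* holds almost surely.

*(A2).* W.h.p. every leader owns an outer point. The owners of outer points have at most $2Mn/k$ twins in expectation. Hence, w.h.p., $K\le k+n/\sqrt k=O(nr^{-4})=o(n\eta)$. Now apply Lemma 6.2(3) and $\theta'\le2$.

*(A3).* Let $\mathcal T_i$ be the set of turning pairs computed without the matrix of agent $i$. It is independent of $\tau_i$. Its size is at most the number of edges of the hull of the other $2k-2$ points, which has mean $O(\sqrt{\log k})$. So the probability that some $\tau_i$ lies inside a pair of $\mathcal T_i$ is $O(k\sqrt{\log k}/n)=o(1)$.

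If a turning pair is not in $\mathcal T_i$, then $i$ attains $\max(\bar C,\bar D)$ at one of its levels. By $(\dagger)$, her preference is the same at both levels, so $\tau_i$ is not between them.

*(A4).* Let $\ell=\lceil\log k\rceil$. For integers $0\le N\le k$ and $\ell\le\rho\le k$, the interval $(N-\rho,N+\rho)$ contains more than $\rho/2$ tempers with probability at most $(4ek/n)^{\rho/2}\le k^{-3}$, for large $k$. So w.h.p. none of these intervals does, and we work on that event.

Let $e^-$ be the least $N\ge0$ with $F(N)\le N$. Define $e_i$ in the same way, omitting agent $i$ from $F$. Then $e_i\le e^-\le k$, and
$$F(e_i+\ell)\le F(e_i)+\ell/2\le e_i+1+\ell/2\le e_i+\ell.$$
Hence $e^-\le e_i+\ell$. If $\tau_i$ is within $\ell$ of $e^-$, it is therefore within $2\ell$ of $e_i$, which is independent of $\tau_i$. This happens for some $i$ with probability at most $4\ell k/n=o(1)$.

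So w.h.p. no temper is within $\ell$ of $e^-$, and the counting condition in (A4) holds for every $\rho$. If $e^-=0$, then $F(e^-)=0$. Otherwise $e^-\ge F(e^-)=F(e^--1)>e^--1$. In both cases $F(e^-)=e^-$. The level $e^+$ is obtained by symmetry.

*(A5).* By Lemma 6.3, w.h.p. each of six equal subintervals of $[0,\pi/2]$ contains a turning direction. Every zone then spans an angle of at most $\pi/6$. The point attaining $\bar C(N)$ is outer, and its angle is within $\omega$ of $\theta(N/n)$. By $(\dagger)$, its owner prefers $C$ throughout the zone of $N$. ∎

### 6.3. The limit of the potential

In the Poisson model, let $X_j$ be the number of $D$-points with nonempty arcs in sector $j$, minus the number of such $C$-points. Define
$$W(t)=\sum_{1\le j\le Jt}X_j\quad(0\le t\le1),\qquad\sigma^2=\operatorname{Var}W(1).$$

**Lemma 6.5.** *There is a constant $c_0>0$ such that $c_0r\le\sigma^2=O(rL^5)$ for large $k$. The process $W/\sigma$ converges in distribution to standard Brownian motion on $[0,1]$.*

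*Proof.* The sequence $X_1,\dots,X_J$ is stationary. It is also $1$-dependent, because $X_j$ is determined by the points within angle $\delta/2$ of sector $j$. Exchanging $C$-points and $D$-points shows that $\mathbb EX_j=0$. The sector counts give $\mathbb EX_j^4=O(L^{12})$. In particular, $\sigma^2=O(JL^6)=O(rL^5)$.

*Step 1: the lower bound on the variance.* Let $\mu$ be the intensity measure of the $D$-points. Let $A$ be the set of $p$ in the annulus with angle in $[0,\pi/2)$ and $kQ(|p|)\le1$. The tail estimate for $Q$ gives $\mu(A)\sim\sqrt{2\pi}\,r/4$.

Add a $D$-point at $p\in A$. The arcs of the other $D$-points are unchanged, and the arcs of the $C$-points can only shrink. So $W(1)$ does not decrease, and it increases by at least one if the arc of $p$ is nonempty. That arc is nonempty if no $C$-point has projection at least $|p|$ in the direction of $p$. This has probability at least $e^{-kQ(|p|)}\ge e^{-1}$.

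Let $U$ count the $D$-points in $A$. By the Mecke formula [8, Theorem 4.1],
$$\operatorname{Cov}(W(1),U)=\int_A\mathbb E[\text{increase of }W(1)\text{ on adding }p]\,\mu(dp)\ge e^{-1}\mu(A).$$
Since $\operatorname{Var}U=\mu(A)$, the Cauchy–Schwarz inequality gives $\sigma^2\ge e^{-2}\mu(A)$.

*Step 2: convergence.* Let $\beta=\lfloor J^{1/4}\rfloor$ and delete the terms $X_\beta,X_{2\beta},\dots$. These are independent and centered. By Doob's inequality, their largest absolute partial sum has $L^2$-norm $O(\sqrt{J/\beta}\,L^3)=o(\sigma)$.

The remaining terms form independent blocks, identically distributed except for the last. Let $G_l$ be the sum of $|X_j|$ over block $l$. Then
$$\sum_l\mathbb EG_l^4=O(J\beta^3L^{12})=O(r^{7/4}L^{12})=o(\sigma^4).$$
This has three consequences. The last block and all partial sums within blocks are uniformly negligible. The full blocks have total variance $(1+o(1))\sigma^2$. Their sums satisfy Lyapunov's condition. The invariance principle for triangular arrays of independent centered variables satisfying Lindeberg's condition [12] completes the proof. ∎

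### 6.4. Results

**Theorem 6.6.** *Under Assumption 6.1, the following hold as $k\to\infty$.*

1. *W.h.p., the minimal invariant sets are those of Proposition 4.3. The number of equilibria converges in distribution to $\mathrm{Binomial}(2,1/2)$. The number of fluctuation sets is $(1+o_P(1))\sqrt{(\pi/32)\log k}$.*
2. *The probability that all stochastically stable states are extreme equilibria tends to*
$$1-\frac1{(1+\alpha)^2}.$$
3. *For each $z\in[0,1]$, the probability that no equilibrium is stochastically stable and all stochastically stable states have at most $zn$ cooperators tends to*
$$\frac1{(1+\alpha)^2}\cdot\frac2\pi\arcsin\sqrt{\frac2\pi\arctan\frac z{1-z}}.$$
*Given that no equilibrium is stochastically stable, the levels of the stochastically stable states differ by $o_P(n)$.*

*Proof.* *Step 1: counting the sets.* Level $0$ is a $D$-level exactly when $\max_iP_i>\max_iS_i$. Level $n$ is a $C$-level exactly when $\max_iR_i>\max_iT_i$. These events are independent and have probability $1/2$. Part 1 now follows from Lemma 6.4, Proposition 4.3 and Lemma 6.3 with $\lambda=\pi/2$.

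*Step 2: comparing $V$ with $W$.* We work on the event where Lemmas 6.2 and 6.4 apply and the two models agree. Put $t(x^-)=0$ and $t(x^+)=1$. For a fluctuation set $\Omega$, let $t(\Omega)$ be $2/\pi$ times its turning direction.

Let $\Delta$ be the largest number of points in a sector of the Poisson model. Since $\mathbb E\Delta^4=O(JL^{12})$, we have $\Delta=o_P(\sigma)$.

Put $j=\lfloor Jt(\Omega)\rfloor$. Then $V(\Omega)$ and $W(t(\Omega))$ count the same points with the same signs, except possibly in sectors $0,1,j,j+1,j+2$. By $(\dagger)$, a leader who is not steady has her outer point in one of the sectors $0,1,J,J+1$. Hence
$$\max_\Omega|V(\Omega)-W(t(\Omega))|\le5\Delta,\qquad d\le4\Delta.\tag{6.1}$$
By Lemma 6.5, $\max_\Omega|V(\Omega)|=O_P(\sigma)$ and $\sigma=(\log k)^{1/4+o(1)}$.

*Step 3: the two ends.* Let $\mathcal H$ be the event that some heavy best-responder has a $D$-reign containing $0$ or a $C$-reign containing $n$.

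The $D$-leaders reigning at $0$ are the agents with $P_i>\max_jS_j$. The $2k$ values $P_i,S_i$ are in uniformly random order. So the number of these leaders equals $g\ge0$ with probability tending to $2^{-g-1}$, and given their number they form a uniformly random subset of the best-responders. The probability that none of them is heavy therefore tends to
$$\sum_{g\ge0}2^{-g-1}(1-\alpha)^g=\frac1{1+\alpha}.$$
The two ends are independent, so $\mathbb P(\mathcal H^c)\to(1+\alpha)^{-2}$. The same description shows that the number of these end leaders is $O_P(1)$, and that w.h.p. each of them is heavy or light.

In the Poisson model, $\mathcal H$ corresponds to an event determined by the marked points within angle $\omega$ of $0$ and $\pi/2$. That event is independent of $X_2,\dots,X_{J-1}$. Since $X_1$ and $X_J$ are $o_P(\sigma)$, the indicator of $\mathcal H$ and the process $W/\sigma$ converge jointly to independent limits.

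*Step 4: selection.* On $\mathcal H$, some equilibrium has $s\ge(\log k)^{1/4+\kappa}$. W.h.p. this bound exceeds $2\max|V|+d$. By Theorem 5.4, no fluctuation set is then stochastically stable.

On $\mathcal H^c$, w.h.p. all end leaders are light, so $s=o_P(\sigma)$ at each equilibrium. By Theorem 5.4 and (6.1), all stochastically stable sets $\Omega$ satisfy
$$W(t(\Omega))\le\min_{\Omega'}W(t(\Omega'))+o_P(\sigma).\tag{6.2}$$
By Lemma 6.3, the largest gap that the numbers $t(\Omega')$ leave in $[0,1]$ tends to zero in probability.

By Skorokhod's representation theorem, we may assume that these convergences hold almost surely, with $W/\sigma$ tending uniformly to a Brownian motion $B$. Almost surely, $B$ has a unique minimizer $t^*$ on $[0,1]$. Lévy's arcsine law [10] states that
$$\mathbb P(t^*\le t)=\frac2\pi\arcsin\sqrt t.$$
On $\mathcal H^c$, (6.2) forces $t(\Omega)\to t^*$ uniformly over the stochastically stable sets. Since $0<t^*<1$ almost surely, eventually none of them is an equilibrium. This proves Part 2.

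The levels of a fluctuation set $\Omega$ are within one of $n\,\theta^{-1}(\pi t(\Omega)/2)$. So on $\mathcal H^c$ the selected shares of cooperators all converge to $\theta^{-1}(\pi t^*/2)$. Together with the independence in Step 3, this proves Part 3. ∎

So if the imitators are spread evenly over all the matrices, then w.h.p. an equilibrium is selected whenever one exists. If they all share one matrix, an equilibrium still exists with limiting probability $3/4$, but w.h.p. none is selected.

## 7. Concluding remarks

We have determined how often rare mistakes select an equilibrium in Gaussian populations that consist mostly of imitators. The stochastic potential behaves like a Brownian path, with an extra well at each extreme equilibrium. The path varies on the scale $(\log k)^{1/4+o(1)}$, and the depth of a well is the number of twins of the leaders reigning there. A well much deeper than this scale captures the population. If all wells are much shallower, the population stays near the bottom of the path, much as in Sinai's random walk in a random environment [17].

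Theorem 6.6 is asymptotic, and the relevant quantities grow slowly: $\sqrt{(\pi/32)\log k}$ is only about $1.2$ at $k=10^6$. Theorem 5.4, by contrast, applies to every finite population satisfying the separation assumption.

Our proof does not cover a fixed positive proportion of best-responders. In that case, conformists and nonconformists may carry the level across a short reign without any mistake, and the proof of Lemma 5.3 no longer applies. Whether an arcsine law persists there is left open.
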